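# Stability and Minimax Rates for Density Estimation by Total Variation Regularised Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the density estimator of Burger, Franek and Schönlieb, which minimises $\frac12W_2(\nu,u)^2+\epsilon|Du|(\Omega)$, on a bounded convex domain $\Omega\subset\mathbb R^d$. We show that it moves no mass further than $C_d\epsilon^{1/3}$. With truncated Kantorovich potentials as subgradients, we improve the Bregman stability bound $\epsilon^{-1}W_2$ to $C_d\epsilon^{-2/3}W_1$, which is sharp in dimension one. We also prove global and local stability estimates in $L^1$.

For $N$ independent samples from an arbitrary density and $\epsilon_N\to0$, the estimator is $L^1$-consistent if and only if $N\epsilon_N^{d/3}\to\infty$. Over a sufficiently large total variation ball of densities, with no pointwise bounds imposed, some deterministic choice of $\epsilon_N$ attains the minimax $L^1$ rate $N^{-1/(d+2)}$ if and only if $d\le3$.

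**AMS Subject Classification:** 49Q22, 62G07, 62G20, 65J20

**Keywords:** Optimal transport, density estimation, total variation, stability, minimax rates.

## 1 Introduction

Densities of spatial data often have edges and vanish on large regions, while the data themselves are sums of point masses. Burger, Franek and Schönlieb [5] proposed to combine a Wasserstein fidelity, which accepts such data, with a convex penalty. Their principal model is

$$\tfrac12W_2(\nu,u)^2+\epsilon E(u)\to\min_u,\qquad E(u)=|Du|(\Omega),\tag{1.1}$$

where $\nu$ is a given probability measure and $u$ ranges over probability densities on $\Omega$. This paper concerns (1.1) on a bounded, open, convex set $\Omega\subset\mathbb R^d$.

**State of the art.** The stability theorem [5, Theorem 2.7], with its extension to the total variation, bounds the symmetric Bregman distance of two minimisers by $\epsilon^{-1}W_2(\nu_1,\nu_2)$. For samples from a density of finite energy, [5, Theorem 2.9] gives consistency in $W_2$.

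Bigot, Cazelles and Papadakis [4, Theorem 3.3] prove a Bregman bound of order $\operatorname{diam}(\Omega)\epsilon^{-1}W_2$ for barycentres with smooth, strictly convex penalties. Cherf et al. [9] show that the solution map is non-expansive in $W_2$ for penalties that are convex along generalised geodesics. No such statement holds for (1.1), whose minimiser need not be unique (Section 4).

Optimality conditions for (1.1) are derived in [7, 8], and the associated gradient flow is studied in [7, 17]. Minimax rates for total variation penalised likelihood on intervals and networks are given in [3]. We know of no earlier $L^1$ risk bound for (1.1).

**Stability and sampling in a strong norm.** We first show that (1.1) has Kantorovich potentials of size $\epsilon^{2/3}$ and slope $\epsilon^{1/3}$, whatever the data. For the corresponding subgradients this gives

$$D_E(u_1,u_2)\le 11\,d^{1/3}\epsilon^{-2/3}\,W_1(\nu_1,\nu_2).$$

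The Bregman distance of the total variation can vanish between different densities, so we go on to prove stability estimates in $L^1$. Our main result follows from a local one. If $d\le3$ and $u^{\epsilon,N}$ solves (1.1) for the empirical measure of $N$ independent samples from a density $f\in BV(\Omega)$, then

$$\mathbf E\|u^{\epsilon,N}-f\|_1\le C_\Omega\Big(\epsilon^{1/4}(1+E(f))^{3/4}+(N\epsilon^{d/3})^{-3/(6-d)}\Big).\tag{1.2}$$

The hypothesis on $f$ is that of [5, Theorem 2.9]: it may jump, vanish or be unbounded. With $\epsilon=N^{-4/(d+2)}$, (1.2) is the minimax rate $N^{-1/(d+2)}$, without logarithmic loss. For $d\ge4$ we prove that every deterministic choice of $\epsilon$ misses this rate by a power of $N$ on large total variation balls.

**Organization of the paper.** Section 2 contains the dual formulation and the deterministic estimates. Section 3 treats random sampling. In Section 4 we compute explicit solutions, which show that the Bregman estimate is sharp.

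## 2 Analysis of the Variational Problem

### 2.1 Preliminaries

Data are probability measures on $\overline\Omega$. Minimisers exist by [5, Theorem 2.2]. We identify densities with measures, write $f(A)=\int_Af$, and use the standard theory of $BV$ functions [1] and Kantorovich duality [19]. In this section, constants $C,c>0$ depend only on $d$ unless marked otherwise. Throughout,

$$r=(d\epsilon)^{1/3}.$$

Let $\mathsf d_s$ be the transport distance with cost $\min\{1,|x-y|/s\}$. Then $\mathsf d_s\le W_1/s$. If $g$ has oscillation at most $L$ and Lipschitz constant at most $L/s$, then

$$\Big|\int g\,d(\mu-\nu)\Big|\le L\,\mathsf d_s(\mu,\nu).\tag{2.1}$$

The following lemma is the usual calibration of a ball.

**Lemma 2.1.** *Let $x_0\in\overline\Omega$, $U=B(x_0,r)\cap\Omega$ and $0\le v\in BV(\Omega)$. Then*

$$\epsilon E(v1_{\Omega\setminus U})\le\epsilon E(v)+r^2\int_Uv.$$

*In particular, $\epsilon E(1_U)\le r^2|U|$.*

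*Proof.* The field $(x-x_0)/r$ has divergence $d/r$ and length at most one on $U$. By convexity its outer normal component on $\partial\Omega$ is nonnegative. The Gauss–Green formula on $U$ therefore bounds the integral of the inner trace of $v$ over $\Omega\cap\partial U$ by $|Dv|(U)+\frac dr\int_Uv$. The integral of the outer trace exceeds this by at most $|Dv|(\Omega\cap\partial U)$. Add $|Dv|(\Omega\setminus\overline U)$ and use $\epsilon d/r=r^2$. For the last claim take $v=1$. $\square$

### 2.2 Dual Formulation

Conditions (c) and (d) below are a form of the optimality conditions of [7, 8]. The point of the proposition is the bound (b).

**Proposition 2.2.** *For every $\nu$ there are $\varphi,\psi:\mathbb R^d\to\mathbb R$ with the following properties.*

*(a) $\varphi(x)+\psi(y)\le\frac12|x-y|^2$ for all $x,y$, and $\frac12|x|^2-\varphi$ is convex.*

*(b) $\varphi$ and $-\psi$ are $4r$-Lipschitz with values in $[-\frac32r^2,4r^2]$.*

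*(c) $F(v):=\int_\Omega\varphi v+\epsilon E(v)\ge0$ for all $0\le v\in BV(\Omega)$.*

*(d) The minimal value of (1.1) is $\int\psi\,d\nu$. For every minimiser $u$ we have $F(u)=0$, the map $T=\mathrm{id}-\nabla\varphi$ transports $u$ optimally to $\nu$, and $\varphi(x)+\psi(Tx)=\frac12|x-Tx|^2$ for $u$-a.e. $x$.*

*In particular, $|T-\mathrm{id}|\le4r$ almost everywhere.*

*Proof.* Let $m$ be the minimal value. In Kantorovich's formula for $\frac12W_2^2$ we may restrict to admissible pairs whose sup norms and Lipschitz constants are bounded in terms of $\operatorname{diam}\Omega$. These pairs form a compact convex subset of $C(\overline\Omega)^2$.

The expression $\int\varphi v+\int\psi\,d\nu+\epsilon E(v)$ is continuous and affine in the pair, and convex in the probability density $v\in BV(\Omega)$. Fan's minimax theorem [12] lets us exchange the infimum over $v$ and the maximum over pairs. After adding opposite constants to a maximising pair, we obtain an admissible pair $(\varphi_1,\psi_1)$ on $\overline\Omega$ such that $\varphi_1$ satisfies (c) and $\int\psi_1\,d\nu=m$.

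Testing (c) with $1_{B(y,r)\cap\Omega}$ and using Lemma 2.1 gives $\psi_1(y)\le\frac32r^2$. On $\mathbb R^d$ define

$$\varphi_2(x)=\min_{y\in\operatorname{supp}\nu}\big(\tfrac12|x-y|^2-\psi_1(y)\big),\qquad\varphi=\min\{\varphi_2,4r^2\},$$

$$\psi(y)=\inf_{z\in\mathbb R^d}\big(\tfrac12|z|^2-\varphi(y+z)\big).$$

Then (a) holds. The function

$$q(x)=(2\varphi_2(x)+3r^2)^{1/2}=\min_{y\in\operatorname{supp}\nu}\big(|x-y|^2+3r^2-2\psi_1(y)\big)^{1/2}$$

is $1$-Lipschitz, and $2\varphi=\min\{q,\sqrt{11}\,r\}^2-3r^2$. This gives (b) for $\varphi$, and hence for $\psi$.

Since $\varphi_2\ge\varphi_1$ on $\overline\Omega$, (c) holds for $\varphi_2$. Cover the compact set $\overline\Omega\cap\{\varphi_2\ge4r^2\}$ by finitely many balls of radius $r$ centred in it. On these balls $q\ge(\sqrt{11}-1)r>\sqrt5\,r$, so $\varphi\ge r^2$. By Lemma 2.1, setting $v$ to zero on one ball after another does not increase $F(v)$. The resulting function vanishes wherever $\varphi\ne\varphi_2$. This proves (c).

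Finally, $\psi\ge\psi_1$ on $\operatorname{supp}\nu$. For a minimiser $u$ and an optimal plan $\pi$,

$$m=\int\tfrac12|x-y|^2d\pi+\epsilon E(u)\ge F(u)+\int\psi\,d\nu\ge m.$$

Thus $F(u)=0$, $\int\psi\,d\nu=m$, and equality holds in (a) $\pi$-almost everywhere. At such a pair $(x,y)$ we have $y=x-\nabla\varphi(x)$ whenever $\varphi$ is differentiable at $x$. This proves (d). $\square$

### 2.3 Stability

By (c) and (d), $p=-\varphi/\epsilon$ is a subgradient at $u$ of $E$ restricted to nonnegative functions. For data $\nu_1,\nu_2$ with minimisers $u_1,u_2$ and these subgradients, put

$$D_E(u_1,u_2)=\langle p_1-p_2,u_1-u_2\rangle.$$

**Theorem 2.3.** *For all data and all minimisers,*

$$D_E(u_1,u_2)\le\frac{11d}{r}\,\mathsf d_r(\nu_1,\nu_2)\le11\,d^{1/3}\epsilon^{-2/3}\,W_1(\nu_1,\nu_2).$$

*Proof.* We begin as in [5]. Let $(\varphi_i,\psi_i)$ now denote the pair of Proposition 2.2 for $\nu_i$. By (a) and (d),

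$$\int(\varphi_2-\varphi_1)u_1\le\int(\psi_1-\psi_2)\,d\nu_1.$$

Adding the symmetric inequality gives $\epsilon D_E\le\int(\psi_1-\psi_2)\,d(\nu_1-\nu_2)$. By (b), we may apply (2.1) with $L=11r^2$. $\square$

**Theorem 2.4.** *For every minimiser $u$ with datum $\nu$ and every probability density $f\in BV(\Omega)$,*

$$\|u-f\|_1\le C_\Omega\big(rE(f)+\mathsf d_r(\nu,f)\big)^{3/4}.$$

*Proof.* It suffices to prove the bound $C_\Omega e^{3/4}$ when the bracket is at most $e\in(0,1]$. By (d), (2.1), $\psi\le-\varphi$ and (c),

$$\tfrac12W_2(\nu,u)^2+\epsilon E(u)\le\int\psi f+6r^2\mathsf d_r(\nu,f)\le\epsilon E(f)+6r^2\mathsf d_r(\nu,f)\le6r^2e.$$

Hence $W_2(\nu,u)\le Cr\sqrt e$ and $E(u-f)\le Ce/r$. Since $u-f$ has mean zero, its extension by zero has total variation at most $C_\Omega e/r$, by the trace and Poincaré inequalities. Let $\rho_s$ be a standard mollifier at scale $s\ge r$. Applying (2.1) to $\rho_s*g$ with $|g|\le1$, we get

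$$\|u-f\|_1\le C_\Omega\frac{se}r+\|\rho_s*(u-f)\|_1\le C_\Omega\frac{se}r+C\,\mathsf d_s(u,f)\le C_\Omega\Big(\frac{se}r+\frac{r\sqrt e}s+e\Big).$$

Choose $s=re^{-1/4}$. $\square$

### 2.4 Local Stability

Theorem 2.4 charges for all small-scale noise in the data. Sharp rates require an estimate that discounts it. We show that $u$ is nearly constant on any cube where $\nu$ is nearly uniform in a norm of order $-2$, regardless of the data outside that cube.

Let $Q_0=(-\frac12,\frac12)^d$ and $P_t=e^{t\Delta}$. We identify objects on the torus $\mathbb T^d$ with periodic objects on $\mathbb R^d$. For a signed measure $\sigma$ on $\mathbb T^d$ of mass zero, put

$$[\sigma]_a=\|\Delta^{-1}P_a\sigma\|_\infty=\Big\|\int_a^\infty P_t\sigma\,dt\Big\|_\infty.$$

This is nonincreasing in $a\ge0$. Heat kernel bounds give

$$\|P_t\sigma\|_\infty\le C[\sigma]_a/t\qquad(t\ge2a,\ t>0).\tag{2.2}$$

**Definition 1.** A probability measure $\mu$ on $\mathbb T^d$ is *$a$-flat* if $[\mu-1]_a\le a$.

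The next lemma linearises the transport problem, an approach developed in [2, 15]. Its first step, a Taylor expansion of the push-forward relation, is used in [16] to bound potentials in $L^q$ for $q<d/(d-1)$. We need $L^d$, together with a uniform bound on the displacement.

We use the Jörgens–Calabi–Pogorelov theorem for Alexandrov solutions [6, 13]: a convex function $\phi:\mathbb R^d\to\mathbb R$ with $|\partial\phi(A)|=|A|$ for all Borel sets $A$ is a quadratic polynomial.

**Lemma 2.5.** *If $\mu$ is $a$-flat with $a>0$, there is a periodic $\varphi_0$ such that $\frac12|x|^2-\varphi_0$ is convex, $\mathrm{id}-\nabla\varphi_0$ pushes Lebesgue measure to $\mu$, and*

$$\|\nabla\varphi_0\|_\infty^2+\|\varphi_0\|_{L^d(Q_0)}\le C_0a,\qquad C_0=C_0(d).$$

*Proof.* A periodic Lipschitz function with the first two properties exists by the periodic version of Brenier's theorem [10]. Normalise its mean to zero and put $L=\|\nabla\varphi_0\|_\infty$. Expanding $g(x-\nabla\varphi_0(x))$ for smooth $g$ gives, in distributions,

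$$\mu-1=\Delta\varphi_0+\operatorname{div}\operatorname{div}R,\qquad R=\int_0^1(1-\tau)(\mathrm{id}-\tau\nabla\varphi_0)_\#(\nabla\varphi_0\otimes\nabla\varphi_0\,dx)\,d\tau.$$

Therefore

$$P_t\varphi_0=\Delta^{-1}P_t(\mu-1)-\Delta^{-1}\operatorname{div}\operatorname{div}P_tR.\tag{2.3}$$

The Euclidean heat kernel satisfies $k_t(x+z)\le Ck_{2t}(x)$ for $|z|^2\le t$. Hence $\|P_tR\|_\infty\le CL^2$ for $t\ge L^2$. Differentiating (2.3), we find for $t\ge2\max\{a,L^2\}$ that

$$\|P_t\nabla\varphi_0\|_\infty\le\frac{Ca}{\sqrt t}+CL^2\int_t^\infty\tau^{-3/2}d\tau\le\frac{C(a+L^2)}{\sqrt t}.\tag{2.4}$$

We claim that $L^2\le Ca$. Otherwise there are examples $\varphi_{0,n}$ with $a_n/L_n^2\to0$. Choose $x_n$ with $|\nabla\varphi_{0,n}(x_n)|\ge L_n/2$ and set

$$\chi_n(x)=L_n^{-2}\big(\varphi_{0,n}(x_n+L_nx)-\varphi_{0,n}(x_n)\big).$$

These functions are $1$-Lipschitz, and $\frac12|x|^2-\chi_n$ is convex. A subsequence converges locally uniformly to some $\chi$, and the gradients converge almost everywhere. For each $t>0$, (2.2) gives

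$$P_t\big((\mathrm{id}-\nabla\chi_n)_\#dx\big)\to1.$$

By dominated convergence, $P_t((\mathrm{id}-\nabla\chi)_\#dx)=1$ for all $t>0$. So $\mathrm{id}-\nabla\chi$ preserves Lebesgue measure.

The Legendre transform of $\frac12|x|^2-\chi$ is thus finite and satisfies the hypothesis of the Jörgens–Calabi–Pogorelov theorem. It follows that $\chi$ is a polynomial of degree at most two. Being Lipschitz, it is affine. By convexity its gradient is $\lim\nabla\chi_n(0)$, of length at least $\frac12$. But (2.4) gives $|P_t\nabla\chi|\le C/\sqrt t$ for all $t\ge2$. This contradiction proves the claim.

Now take $t=\max\{a,L^2\}$ in (2.3). The Calderón–Zygmund inequality gives $\|P_t\varphi_0\|_{L^{d+1}(Q_0)}\le Ca$. Also $\|\varphi_0-P_t\varphi_0\|_\infty\le CL\sqrt t\le Ca$. $\square$

Let $C_S$ be the constant in the Sobolev inequality $\|v\|_{d/(d-1)}\le C_S|Dv|(\mathbb R^d)$. Fix $\kappa\in(0,1]$ with $C_0\kappa\le1$ and $C_0C_S\kappa\le\frac12$. For a cube $Q$, we write $\theta Q$ for its concentric dilate.

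**Definition 2.** An open cube $Q\subset\Omega$ of side $s$ is *flat for $\nu$* if $\nu(Q)>0$ and the measure $\nu|_Q/\nu(Q)$, rescaled to $Q_0$, is $\kappa\epsilon s^{-3}$-flat.

**Theorem 2.6.** *There are $K\ge2$ and $C_1$, depending only on $d$, with the following property. If $Q$ is flat for $\nu$ and has side $s\ge Kr$, then every minimiser $u$ satisfies*

$$\int_{\frac12Q}\Big|u-\frac{\nu(Q)}{|Q|}\Big|\,dx\le C_1\frac{\epsilon}{s^3}\,\nu(Q).$$

*Proof.* Rescale space by $1/s$, the potentials by $1/s^2$ and mass by $1/\nu(Q)$. The properties in Proposition 2.2 persist, with $\epsilon/s^3$ and $r/s$ in place of $\epsilon$ and $r$. The total mass plays no further role. We may thus assume $Q=Q_0$, $\nu(Q)=1$ and $r\le1/K$, where $K$ is large. Put $w=u-1$. We must show that $\int_{\frac12Q}|w|\le C\epsilon$.

Take $\varphi_0$ from Lemma 2.5 with $a=\kappa\epsilon$, and let $T_0=\mathrm{id}-\nabla\varphi_0$. The image of Lebesgue measure under $T_0$ agrees with $\nu$ on $Q$. By the choice of $\kappa$, we have $|\nabla\varphi_0|\le\sqrt\epsilon\le r$ and

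$$\Big|\int\varphi_0v\Big|\le\frac\epsilon2|Dv|(Q)\quad\text{for }v\in BV\text{ with compact support in }Q.\tag{2.5}$$

Comparison with averages over balls of radius $r$ gives $|\varphi_0|\le r^2+C\epsilon/r\le Cr^2$. Define

$$\delta=\varphi-\varphi_0,\qquad\Gamma(x)=\tfrac12|x-T_0x|^2-\varphi(x)-\psi(T_0x).$$

Then $|\delta|\le Cr^2$, $|\nabla\delta|\le5r$ and $0\le\Gamma\le Cr^2$.

Fix $\zeta\in C_c^\infty(\frac34Q)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\frac12Q$. Put $\eta=\zeta^5$ and

$$A=\int\eta\,d|Du|,\quad H=\int\eta\Gamma,\quad X=\int\zeta^4|w|,\quad Y=\int\zeta^3|\nabla\delta|,\quad Z=\int\zeta^3\delta^2.$$

For large $K$, the functions $\eta\circ T$ and $\eta\circ T_0$ vanish outside $Q'=\frac78Q$, and $\int_{Q'}u\le\nu(Q)=1$. Since $r^3=d\epsilon$, it follows that

$$\int_{Q'}(\zeta+r)^4|w|\le C(X+\epsilon),\qquad\int_{Q'}(\zeta+r)^3|\nabla\delta|\le C(Y+\epsilon).\tag{2.6}$$

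*Step 1: $H+\epsilon A\le C\big(Z+\epsilon(X+Y+\epsilon)\big)$.*

Let $\psi_0(y)=\inf_x(\frac12|x-y|^2-\varphi_0(x))$. By convexity, the infimum for $y=T_0x$ is attained at $x$. So $(\psi_0-\psi)\circ T_0=\Gamma+\delta$ almost everywhere. By (d), $(\psi_0-\psi)\circ T\le\delta$ holds $u$-almost everywhere. Computing $\int\eta(\psi_0-\psi)\,d\nu$ with each of the two maps gives

$$\int(\eta\circ T_0)(\Gamma+\delta)\le\int(\eta\circ T)\,\delta u.$$

Rearranged, this is

$$\int(\eta\circ T_0)\Gamma-\int\eta\delta w\le\int\delta\,(\eta\circ T-\eta\circ T_0)+\int\delta w\,(\eta\circ T-\eta).\tag{2.7}$$

Taylor's formula gives

$$|\eta\circ T-\eta\circ T_0+\nabla\eta\cdot\nabla\delta|\le Cr(\zeta+r)^3|\nabla\delta|,\qquad|\eta\circ T-\eta|\le Cr(\zeta+r)^4.$$

Moreover $r|\delta|\le C\epsilon$ and $-\int\delta\,\nabla\eta\cdot\nabla\delta=\frac12\int\delta^2\Delta\eta\le CZ$. By (2.6), the right side of (2.7) is at most $C(Z+\epsilon(X+Y+\epsilon))$.

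On the left, $\eta\le C\eta\circ T_0+Cr^5$ gives $\int(\eta\circ T_0)\Gamma\ge cH-C\epsilon^2$. The function $v=u-\eta w$ is nonnegative and satisfies $E(v)\le E(u)-A+CX$. Thus $F(v)\ge0=F(u)$ yields

$$-\int\eta\varphi w\ge\epsilon A-C\epsilon X.$$

By (2.5), $|\int\eta\varphi_0w|\le\frac\epsilon2A+C\epsilon X$. Hence $-\int\eta\delta w\ge\frac\epsilon2A-C\epsilon X$, and the step follows.

*Step 2: $Z\le C\epsilon(X+Y+\epsilon)$.*

Let $\xi=\zeta^3\delta$. For small $\tau>0$, the function $v=u-\tau\xi_+\min\{u,1\}$ is nonnegative and satisfies $E(v)\le E(u)+\tau\int|\nabla\xi_+|$. This follows from the chain rule for smooth $u$, and in general by strict approximation and lower semicontinuity. The inequalities $F(v)\ge F(u)$ and $F(\xi_-)\ge0$ give

$$\int\xi_+\varphi\min\{u,1\}\le\epsilon\int|\nabla\xi_+|,\qquad-\int\xi_-\varphi\le\epsilon\int|\nabla\xi_-|.$$

Adding them gives $\int\xi\varphi\le\epsilon\int|\nabla\xi|+\int|\xi\varphi w|$. With (2.5) and (2.6),

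$$Z=\int\xi(\varphi-\varphi_0)\le\frac{3\epsilon}2\int|\nabla\xi|+Cr^4\int\zeta^3|w|\le C\epsilon\big(Y+\sqrt Z+X+\epsilon\big).$$

Young's inequality removes $\sqrt Z$.

*Step 3: $Y\le C\sqrt H$.*

It is familiar that a duality gap controls the distance between transport maps when one of them is Lipschitz, cf. [14]. Neither map need be Lipschitz here, so we use averaged second differences. For a unit vector $e$ and $t>0$ let

$$S(x)=t^2+2\varphi(x)-\varphi(x+te)-\varphi(x-te)\ge0.$$

The inequality in (a) at $(x+te,T_0x)$ and the convexity in (a) give, respectively,

$$-te\cdot\nabla\varphi_0(x)\le\Gamma(x)+\tfrac{t^2}2+\varphi(x)-\varphi(x+te),$$

$$te\cdot\nabla\varphi(x)\le\tfrac{t^2}2+\varphi(x)-\varphi(x-te).$$

Adding, and repeating with $-e$, we get $t|e\cdot\nabla\delta|\le\Gamma+S$.

Integrate $S$ against a fixed smooth, compactly supported majorant of $1_Q$, and move the second difference onto that function. Since $\varphi$ is bounded, this gives $\int_QS\le Ct^2$. Optimising in $t$ yields

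$$\int_U|\nabla\delta|\le C\Big(\int_U\Gamma\Big)^{1/2}$$

for every measurable $U\subset Q$. Taking $U=\{2^{-j-1}<\zeta\le2^{-j}\}$ and summing, we obtain $Y\le C\sum_{j\ge0}2^{-3j}(2^{5j}H)^{1/2}\le C\sqrt H$.

*Step 4: $X\le C\theta A+C_\theta(Y+\epsilon)$ for all small $\theta>0$.*

Let $B\subset Q'$ be a ball of radius $\rho\ge16r$. Choose a $4/\rho$-Lipschitz function $g$ with $1_{\frac12B}\le g\le1_{\frac34B}$. Then $1_{\frac14B}\le g\circ T\le1_B$, and $\int(g\circ T)u=\int g\,d\nu=\int g\circ T_0$. Consequently

$$\Big|\int(g\circ T)w\Big|=\Big|\int(g\circ T_0-g\circ T)\Big|\le\frac4\rho\int_B|\nabla\delta|.$$

The mean $\bar w$ of $w$ on $B$ satisfies $4^{-d}|B||\bar w|\le|\int(g\circ T)w|+\int_B|w-\bar w|$. So Poincaré's inequality gives

$$\int_B|w|\le C\rho\,|Du|(B)+\frac C\rho\int_B|\nabla\delta|.$$

By Besicovitch's theorem, we can cover $\{\theta\zeta\ge16r\}$ with bounded overlap by balls $B(x,\theta\zeta(x))$ centred in that set. For small $\theta$, the function $\zeta$ lies between $\frac12\zeta(x)$ and $2\zeta(x)$ on such a ball. Multiply the last inequality by $\zeta(x)^4$ and sum. This bounds the covered part of $X$ by $C\theta A+CY/\theta$. The rest is at most $2(16r/\theta)^4\le C_\theta\epsilon$.

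*Conclusion.* Steps 1 and 2 give $H+\epsilon A\le C\epsilon(X+Y+\epsilon)$. Insert Step 4 with a small fixed $\theta$, and then Step 3. This gives

$$H+\epsilon A\le C\epsilon(\sqrt H+\epsilon).$$

Hence $H\le C\epsilon^2$ and $A\le C\epsilon$. Steps 3 and 4 now give $X\le C\epsilon$. $\square$

## 3 Random Sampling

Let $\nu^N$ be the empirical measure of $N$ independent samples from a density $f$ on $\Omega$. Let $u^{\epsilon,N}$ be any measurable choice of minimiser for $\nu^N$, with $\epsilon$ deterministic. Constants may now depend on $\Omega$.

### 3.1 Consistency

The following criterion parallels the classical one for kernel estimators [11], with $\epsilon^{1/3}$ as the bandwidth.

**Theorem 3.1.** *Let $f$ be any probability density on $\Omega$, and let $\epsilon_N\to0$. Then $\mathbf E\|u^{\epsilon_N,N}-f\|_1\to0$ if and only if $N\epsilon_N^{d/3}\to\infty$.*

*Proof.* Suppose that $Nr^d\to\infty$. Matching mass within the cells of a grid of side $\theta r\le1$ gives

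$$\mathbf E\,\mathsf d_r(\nu^N,f)\le\sqrt d\,\theta+C(N\theta^dr^d)^{-1/2}.$$

As $\theta>0$ is arbitrary, the left side tends to zero. Apply Theorem 2.4 with a density $g\in BV(\Omega)$, and use $\mathsf d_r(f,g)\le\|f-g\|_1$. This gives

$$\limsup_{N\to\infty}\mathbf E\|u^{\epsilon_N,N}-f\|_1\le\|f-g\|_1+C\|f-g\|_1^{3/4},$$

which can be made arbitrarily small.

Conversely, by Proposition 2.2 the estimator vanishes at distance greater than $4r$ from the sample. Hence

$$\mathbf E\|u^{\epsilon,N}-f\|_1\ge\int f(x)\big(1-f(B(x,4r))\big)^N\,dx.\tag{3.1}$$

Suppose that $Nr^d$ stays bounded along a subsequence. By Lebesgue's differentiation theorem and Fatou's lemma, the lower limit of (3.1) along it is at least $\int fe^{-bf}>0$ for some finite $b$. $\square$

### 3.2 Rates in Dimensions One, Two and Three

Let $\mathcal F_M$ be the set of probability densities with $E(f)\le M$, and put

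$$\mathcal R_M(\epsilon,N)=\sup_{f\in\mathcal F_M}\mathbf E\|u^{\epsilon,N}-f\|_1.$$

For fixed $M>0$, the minimax $L^1$ risk over $\mathcal F_M$ has the classical order $N^{-1/(d+2)}$. The upper bound is attained by histograms. The lower bound already holds for small Lipschitz perturbations of the uniform density, by Assouad's lemma; see [11, 18].

We first estimate the probability that a sample is flat.

**Lemma 3.2.** *Let $p\ge8$. Put $\gamma=2$ if $d\le3$, and $\gamma=\frac d2+\frac dp$ if $d\ge4$. Let $0<a\le1$, and let $g$ be a probability density on $\mathbb T^d$ with $[g-1]_0\le a/2$. The empirical measure $\mu$ of $m$ independent samples from $g$ satisfies*

$$\mathbf P(\mu\text{ is not }a\text{-flat})\le C_p(ma^\gamma)^{-p/2}.$$

*Moreover, if $d\le3$, every probability density $g\in BV(Q_0)$ satisfies $[g-1]_0\le C|Dg|(Q_0)$.*

*Proof.* We may assume $ma^\gamma\ge1$, so that $ma^{d/2}\ge1$. Let $\sigma=\mu-g$ and $a/2\le t\le1$. By (2.2), $P_tg\le C$. The periodic heat kernel is at most $Ct^{-d/2}$, so any translate of it has $j$-th moment at most $C_jt^{-d(j-1)/2}$ under $g$. Rosenthal's inequality gives

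$$\mathbf E|P_t\sigma(x)|^p\le C_p\big((mt^{d/2})^{-p/2}+(mt^{d/2})^{1-p}\big)\le C_p(mt^{d/2})^{-p/2}.$$

We have $\|P_t\sigma\|_\infty\le Ct^{-d/(2p)}\|P_{t/2}\sigma\|_p$ for $t\le1$, and $\|P_t\sigma\|_\infty\le Ce^{-t}\|P_{1/2}\sigma\|_p$ for $t\ge1$. By Minkowski's inequality,

$$\big(\mathbf E[\sigma]_a^p\big)^{1/p}\le C_pm^{-1/2}\Big(1+\int_a^1t^{-\frac d4-\frac d{2p}}dt\Big)\le C_pm^{-1/2}a^{1-\gamma/2}.$$

Since $[\sigma]_a\le a/2$ implies flatness, Markov's inequality proves the first claim.

For the second, let $v=(g-1)1_{Q_0}$, so that $|Dv|(\mathbb R^d)\le C|Dg|(Q_0)$. If $d=1$, the periodic Green function is bounded and the claim follows. If $d=2,3$, its modulus is at most $C/\operatorname{dist}_{\mathbb T^d}(x,y)$. We then apply Hardy's inequality

$$(d-1)\int\frac{|v(y)|}{|x-y|}\,dy\le|Dv|(\mathbb R^d)$$

at the $3^d$ neighbouring periodic copies of $x$. $\square$

**Theorem 3.3.** *Let $d\le3$. Then (1.2) holds for all $\epsilon>0$, all $N\ge1$ and all probability densities $f\in BV(\Omega)$. In particular,*

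$$\mathcal R_M\big(N^{-4/(d+2)},N\big)\le C(1+M)^{3/4}N^{-1/(d+2)}.$$

*Proof.* Write $u=u^{\epsilon,N}$ and set

$$h=\Big(\frac{\epsilon}{1+E(f)}\Big)^{1/4},\qquad b=\frac\epsilon{h^3}=h(1+E(f)).$$

Thus $b$ is the first term in (1.2). If $h<Kr$, then $b\ge c$ and there is nothing to prove.

Otherwise, let $\mathcal D$ consist of the cubes $S$ of a grid of side $h$ with $2S\subset\Omega$, together with their dyadic descendants of side at least $Kr$. For $S\in\mathcal D$ write $s$ for its side and $\alpha=\epsilon/s^3\le\frac18$. Bounded overlap within each generation gives

$$\sum_{S\in\mathcal D}s\,|Df|(2S)\le ChE(f)\le Cb.\tag{3.2}$$

The part of $\Omega$ not covered by these cubes lies within $t=2\sqrt d\,h$ of $\partial\Omega$. For $x$ in that layer, convexity shows that $x+z\notin\Omega$ for a fixed proportion of $z\in B(0,2t)$. Averaging $\|f(\cdot+z)-f\|_{L^1(\mathbb R^d)}$ over $z$, with $f$ extended by zero, shows that the layer has $f$-mass at most $Ch(1+E(f))=Cb$.

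*A deterministic bound.* Call $S$ *good* if $2S$ is flat for $\nu^N$ and $|\nu^N(2S)-f(2S)|\le\alpha f(2S)$. Otherwise call it *bad*. For good $S$, Theorem 2.6 and Poincaré's inequality give

$$\int_S(f-u)_+\le C\alpha f(2S)+Cs\,|Df|(2S).$$

The same bound holds trivially in the last generation, where $\alpha\ge c$.

Each cube of side $h$ is partitioned into maximal good cubes and bad cubes of the last generation. A maximal good cube either has side $h$, so that $\alpha=b$, or has a bad parent $\hat S$ with $2S\subset2\hat S$. Since $\|u-f\|_1=2\int(f-u)_+$, we obtain

$$\|u-f\|_1\le Cb+C\sum_{S\text{ bad}}\alpha f(2S).\tag{3.3}$$

*The bad cubes.* Cubes with $f(2S)=0$ contribute nothing. Fix a small $c_0=c_0(d)$. By (3.2), the cubes with $s|Df|(2S)>c_0\alpha f(2S)$ contribute at most $Cb$.

Consider any other cube. By Lemma 3.2, the normalised and rescaled density $g$ of $f$ on $2S$ satisfies $[g-1]_0\le\kappa\alpha/16$. The number of samples in $2S$ is binomial with mean $m=Nf(2S)$. By Chernoff's bound, it deviates from $m$ by more than $\alpha m$ with probability at most $2e^{-m\alpha^2/3}$. Conditionally on this number, apply Lemma 3.2 with $a=\kappa\alpha/8$ and $p=8$. Together these give

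$$\mathbf P(S\text{ bad})\le C\min\{1,(m\alpha^2)^{-2}\}.$$

Define

$$\Psi_s(t)=\alpha t\min\{1,(Nts^d\alpha^2)^{-2}\},\qquad\Psi_s(0)=0.$$

This function is $1$-Lipschitz. With $\bar f$ the mean of $f$ on $2S$, Poincaré's inequality gives

$$\alpha f(2S)\,\mathbf P(S\text{ bad})\le C|S|\Psi_s(\bar f)\le C\int_S\Psi_s(f)\,dx+Cs\,|Df|(2S).$$

By (3.2) and (3.3),

$$\mathbf E\|u-f\|_1\le Cb+C\int_\Omega\sum_s\Psi_s(f(x))\,dx,$$

where the sum runs over the dyadic side lengths.

For $t>0$ let $s_*^{6-d}=Nt\epsilon^2$. Then $\Psi_s(t)=\epsilon ts^{-3}\min\{1,(s/s_*)^{2(6-d)}\}$, which decays geometrically on both sides of $s_*$. With $\omega=3/(6-d)\le1$, it follows that

$$\sum_s\Psi_s(t)\le C\epsilon ts_*^{-3}=Ct^{1-\omega}(N\epsilon^{d/3})^{-\omega}.$$

Finally, $\int_\Omega f^{1-\omega}\le|\Omega|^\omega$. This proves (1.2). $\square$

### 3.3 Higher Dimensions

For $d\ge4$, a small $\epsilon$ leaves gaps between the samples in regions of low density, and a larger $\epsilon$ erases too much detail. Put

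$$\beta_d=\max\Big\{\frac3{4d+3},\frac1{d+3}\Big\}<\frac1{d+2}.$$

**Theorem 3.4.** *Let $d\ge4$. There is $M_0=M_0(\Omega)$ such that, for all $M\ge M_0$, all $\beta\in(\beta_d,1)$ and all $N\ge N_0(\Omega,\beta)$,*

$$\inf_{\epsilon>0}\mathcal R_M(\epsilon,N)\ge N^{-\beta}.$$

*Proof.* Write $\mathcal R=\mathcal R_M(\epsilon,N)$ and $\lambda=1/|\Omega|$. In Steps 1–3 we assume $\epsilon\le\epsilon_0$, with $\epsilon_0=\epsilon_0(\Omega)$ small. All test densities below have total variation bounded in terms of $\Omega$, and this determines $M_0$.

*Step 1: low density.* Fix a smooth density $f_0$ with compact support in $\Omega$, and a ball $U\subset\Omega$ at positive distance from that support. Let $f=(1-t)f_0+t\lambda$ with $t=\min\{1,(Nr^d)^{-1}\}$. For $x\in U$ we have $f(B(x,4r))\le Ctr^d\le\min\{\frac12,C/N\}$. So (3.1) gives

$$\mathcal R\ge c\min\{1,(N\epsilon^{d/3})^{-1}\}.\tag{3.4}$$

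*Step 2: oscillations.* We show that there are $K_1,c_1>0$ and, for each $p\ge8$, a constant $C_p'$ such that, with $\alpha=\epsilon/s^3$,

$$K_1r\le s\le\epsilon^{1/4}\ \text{ and }\ Ns^d\alpha^{\frac d2+\frac dp}\ge C_p'\quad\Longrightarrow\quad\mathcal R\ge c_1s.\tag{3.5}$$

Let $g(x)=1+k\alpha\sin(2\pi kx_1)$ on $Q_0$. Fix the even integer $k=k(d)$ so large that

$$[g-1]_0=\frac\alpha{4\pi^2k}\le\frac{\kappa\alpha}2,\qquad\min_{b\in\mathbb R}\int_{\frac12Q_0}|g-b|=\frac{2^{1-d}}\pi k\alpha\ge(2C_1+1)\alpha.$$

Choose $K_1\ge K$ so that $s\ge K_1r$ implies $k\alpha\le1$.

Let $n=\lfloor c_2s^{4-d}/\epsilon\rfloor$, so that $ns^d\le c_2$. If $c_2$ and then $\epsilon_0$ are small, we have $n\ge1$, and $\Omega$ contains $n$ disjoint cubes of side $s$. Let $f$ be a rescaled copy of $\lambda g$ on each of them and equal to $\lambda$ elsewhere. This is a probability density with $E(f)\le Cn\alpha s^{d-1}\le C$.

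Consider one such cube $Q$. If $C_p'$ is large, then by Chernoff's bound and Lemma 3.2 the following holds with probability at least $\frac12$: the mass $\nu^N(Q)$ is within a factor two of $\lambda s^d$, and $Q$ is flat. On that event, Theorem 2.6 puts $u^{\epsilon,N}$ within $2C_1\alpha\lambda s^d$ of a constant in $L^1(\frac12Q)$. Hence $\int_Q|u^{\epsilon,N}-f|\ge\alpha\lambda s^d$. Summing over the cubes gives $\mathcal R\ge\frac12n\alpha\lambda s^d\ge c_1s$.

*Step 3: combination.* Suppose that $N$ is large and $\mathcal R\le N^{-\beta}$. By (3.4), $\epsilon\ge cN^{-3(1-\beta)/d}$. Put

$$s=\max\{2N^{-\beta}/c_1,\ K_1r\}.$$

Since $\beta>3/(4d+3)$ and $\epsilon_0$ is small, we have $s\le\epsilon^{1/4}$. Hence $\alpha\ge s\ge1/N$. Furthermore,

$$Ns^d\alpha^{d/2}=N(\epsilon/s)^{d/2}\ge c\min\big\{N^{((d+3)\beta-1)/2},N^\beta\big\}.$$

Both exponents are positive. For $p$ large, depending on $d$ and $\beta$, (3.5) therefore applies. It gives $\mathcal R\ge2N^{-\beta}$, a contradiction.

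*Step 4: $\epsilon>\epsilon_0$.* By Proposition 2.2, $E(u^{\epsilon,N})\le3r^2/(2\epsilon)\le M_1(\Omega)$. Fix a density $f$ with $M_1<E(f)<\infty$. By lower semicontinuity it has positive $L^1$ distance from $\mathcal F_{M_1}$. So $\mathcal R\ge c$. $\square$

## 4 Explicit Solutions

We finish with an example built from two atoms. Optimality is certified by a calibrating field, as in the examples of [5, 7].

**Proposition 4.1.** *Let $\Omega=(-4,4)$ and $0<\epsilon\le\frac13$. There is a datum $\nu_1$ with more than one minimiser. Moreover, there are data $\nu_2\neq\nu_1$ arbitrarily close to $\nu_1$, and minimisers $u_1,u_2$, such that the Bregman distance of Section 2.3 satisfies*

$$D_E(u_1,u_2)\ge(3\epsilon)^{-2/3}\,W_2(\nu_1,\nu_2).$$

*Proof.* By dilation we may take $\epsilon=\frac13$ and a symmetric interval $\Omega\supset(-4,4)$. For $\sqrt3\le t\le2$ let

$$\nu^t=\tfrac12(\delta_{-t}+\delta_t),\qquad\varphi^t(x)=\tfrac12(|x|-t)^2-\tfrac12,\qquad F^t(v)=\int\varphi^tv+\tfrac13E(v).$$

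The functional (1.1) at a density $v$ is at least $\frac12+F^t(v)$, with equality if $v$ is even.

Let $P(y)=y^3/6-y/2$ for $|y|\le\sqrt3$, and $P(y)=0$ otherwise. The Lipschitz function $z(x)=P(x-t)+P(x+t)$ has compact support in $\Omega$ and satisfies $|z|\le\frac13$ and $z'\le\varphi^t$. Hence $F^t\ge0$ on nonnegative functions.

Direct computation shows that $F^t$ vanishes on the indicators of $(t-1,t+1)$ and $(-t-1,-t+1)$. So the uniform density $u^t$ on their union is a minimiser, with value $\frac12$. For the uniform density $\bar u$ on $\{|x|<1+\sqrt3\}$ one finds

$$F^t(\bar u)=\tfrac12(t-\sqrt3)(t-1).$$

Thus $\bar u$ is a second minimiser for $\nu_1=\nu^{\sqrt3}$.

In the proof of Proposition 2.2 for $\nu^t$, testing (c) with the two indicators gives $\psi_1(\pm t)\le\frac12$. The minimal value forces equality. The potential constructed there is therefore $\min\{\varphi^t,4r^2\}$. It equals $\varphi^t$ on the support of $\bar u$, where $\varphi^t\le\frac32<4r^2$.

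Take $u_1=\bar u$, $\nu_2=\nu^t$ and $u_2=u^t$ with $t>\sqrt3$. Let $F_i$ be the functional in (c) for $\nu_i$. Then

$$\epsilon D_E(u_1,u_2)=F_1(u_2)+F_2(u_1)\ge F^t(\bar u)\ge\tfrac13(t-\sqrt3)=\epsilon\,W_2(\nu_1,\nu_2).$$

Undoing the dilation gives the factor $(3\epsilon)^{-2/3}$. $\square$

So in dimension one neither the power of $\epsilon$ nor the linear dependence on the data in Theorem 2.3 can be improved. The non-uniqueness also shows that an $L^1$ estimate must involve more than the distance between the data.

## 5 Conclusions

On bounded convex domains, the Wasserstein model with total variation penalty transports mass over distances of order at most $\epsilon^{1/3}$. This yields a sharper Bregman estimate, stability in $L^1$ and an exact consistency criterion. Over large total variation balls, with a deterministic parameter, the estimator is minimax rate optimal precisely in dimensions one, two and three. We have not determined its exact worst-case rate for $d\ge4$, and we have not treated non-convex domains or data-driven choices of $\epsilon$.

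## References

[1] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] L. Ambrosio, F. Stra, D. Trevisan, *A PDE approach to a 2-dimensional matching problem*, Probab. Theory Related Fields 173 (2019).

[3] R. Bassett, J. Sharpnack, *Fused density estimation: theory and methods*, arXiv:1805.03288.

[4] J. Bigot, E. Cazelles, N. Papadakis, *Penalization of barycenters in the Wasserstein space*, arXiv:1606.01025.

[5] M. Burger, M. Franek, C.-B. Schönlieb, *Density estimation and smoothing based on regularised optimal transport*, preprint, March 2011.

[6] L. Caffarelli, Y. Y. Li, *An extension to a theorem of Jörgens, Calabi, and Pogorelov*, Comm. Pure Appl. Math. 56 (2003).

[7] G. Carlier, C. Poon, *On the total variation Wasserstein gradient flow and the TV-JKO scheme*, arXiv:1703.00243.

[8] A. Chambolle, V. Duval, J. M. Machado, *The total variation-Wasserstein problem*, arXiv:2308.10753.

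[9] S. Cherf, F. Coudreuse, S. Farinelli, S. Di Marino, E. Naldi, F. Santambrogio, *Contractivity of Wasserstein proximal operators under convexity along generalized geodesics*, arXiv:2612.21134.

[10] D. Cordero-Erausquin, *Sur le transport de mesures périodiques*, C. R. Acad. Sci. Paris Sér. I 329 (1999).

[11] L. Devroye, L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985.

[12] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. USA 39 (1953).

[13] A. Figalli, *The Monge–Ampère Equation and Its Applications*, European Mathematical Society, 2017.

[14] N. Gigli, *On Hölder continuity-in-time of the optimal transport map towards measures along a curve*, Proc. Edinb. Math. Soc. 54 (2011).

[15] M. Goldman, M. Huesmann, F. Otto, *Quantitative linearization results for the Monge–Ampère equation*, arXiv:1905.09678.

[16] A. González-Sanz, G. Mordant, S. Sheng, *Empirical optimal transport potentials: fast rates and a functional central limit theorem*, arXiv:2608.00649.

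[17] K. Lin, F. Santambrogio, *Existence of a solution of the TV Wasserstein gradient flow*, arXiv:2601.22847.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[19] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.
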